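# Multi-Task Neural Collapse Recovers the Latent Space, and the Critical Dimension Is Four

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of neural collapse in multi-task learning covers independent tasks and a pair of correlated binary tasks. We study many tasks that depend on one hidden variable. Each sample has a latent vector on a sphere in $\mathbb R^r$, and each task labels it by a random linear rule, without noise. The learner has free features of any dimension $d\ge r$ and minimizes cross-entropy with weight decay.

For binary tasks and $r\ge4$, we prove that the features of every global minimizer are exactly a scaled isometric copy of the latent sphere, however small the weight decay. The threshold is sharp. For $r=2,3$ and unrestricted width, the share of feature variance that is linear in the latent tends to zero with the weight decay. Above an absolute constant dimension, exact collapse holds for tasks with any number $K\le r+1$ of classes.

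On finite data, the optimal features have rank exactly $r$ and approximate the latents up to rotation and scale. This remains true when each sample carries a bounded number of labels and a small constant fraction of the labels is adversarial.

## 1 INTRODUCTION

A classifier trained past zero training error tends to develop a rigid last layer, known as *neural collapse* (NC) (Papyan et al., 2020). Features gather at their class means, and the means form a simplex equiangular tight frame (ETF). The classifier aligns with these means and predicts the nearest one. The unconstrained feature model (UFM), which treats features as free variables, explains this geometry as the optimum of the regularized loss (Fang et al., 2021; Zhu et al., 2021; Mixon et al., 2022).

Y. Wang et al. (2026) extend NC to multi-task learning (MTL). When all label combinations are equally frequent, they prove that the heads are mutually orthogonal ETFs and that each feature is a scaled sum of one weight vector per head. For two binary tasks, they prove that label correlation aligns the heads. They conclude that MTL is biased toward sharing features among related tasks.

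This leaves open what the shared features become when there are many related tasks. Most label combinations then never occur, and each sample may have a combination of its own, so within-class collapse says nothing. The best possible outcome would be that the features become the hidden variable that relates the tasks. However, the label matrix has unbounded rank, and infinitely many nonlinear representations fit it perfectly. We prove that weight decay selects exactly the hidden variable, provided that its dimension is large enough.

**Related Work on MTL**. Johnston & Fusi (2023) observed that networks trained on many random linear classifications of a latent variable represent it nearly linearly, and gave an approximate explanation. Vafidis et al. (2025) prove that the latent can be decoded from a Bayes-optimal multi-task classifier. Their theorem requires noise, because noiseless posteriors do not reveal distances to decision boundaries. B. Wang et al. (2025) prove that optimal representations are linear in binary latents that serve as the labels. We treat continuous latents seen only through noiseless labels. Appendix C discusses further work.

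**Contributions**.

- **Exact Collapse onto the Latent Space**. We determine all global minimizers for binary tasks with $r\ge4$, and for $K$-class tasks with $r$ above an absolute constant (Theorem 3.1).
- **A Critical Dimension**. For binary tasks with $r=2,3$, the linear share of the variance vanishes and the effective rank diverges as the weight decay vanishes (Theorem 3.2).
- **Finite, Sparse and Corrupted Data**. Exact rank $r$ and approximate isometry hold with a number of labels per sample that does not grow with the number of samples or tasks (Theorem 3.3).
- **Non-Uniform Latents**. In high dimension the features remain almost linear for broad classes of latent distributions, including independent binary factors (Theorem 3.4).

## 2 PROBLEM FORMULATION

### 2.1 TASKS WITH A SHARED LATENT VARIABLE

Let $r\ge2$ and $2\le K\le r+1$. A sample has a latent vector $z$ drawn from the uniform measure $\sigma$ on the unit sphere $\mathbb S\subset\mathbb R^r$. A task is a matrix $U\in\mathbb R^{K\times r}$ with
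$$UU^\top=\Pi:=I_K-\tfrac1K\mathbf 1\mathbf 1^\top,$$
drawn from the rotation-invariant law on such matrices. Its rows $u_1,\dots,u_K$ form a simplex ETF, and it assigns the label
$$y_U(z)=\arg\max_k\,u_k\cdot z .$$
For $K=2$, a task is a uniformly random halfspace. The learner sees only labels and does not know $r$.

### 2.2 SINGLE-SOURCE AND MULTI-SOURCE CLASSIFICATION

A finite data set has independent tasks $U_1,\dots,U_T$, with $T\ge2$, and independent latents $z_1,\dots,z_N$. A fixed bipartite graph $E\subset[T]\times[N]$ lists the labeled pairs. Every sample has $m$ labels and every task has $n$ samples. We write $\xi$ for the second singular value of the biadjacency matrix, divided by $\sqrt{mn}$.

The single-source setting of Y. Wang et al. (2026) is the complete graph, where $\xi=0$. Their multi-source setting is $m=1$, where $\xi=1$.

### 2.3 TRAINING OBJECTIVE FUNCTION UNDER UFM

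Let $p(Z)$ be the softmax of $Z\in\mathbb R^K$, and let $\mathrm{CE}(Z,y)=-\log p_y(Z)$. We use $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for operator norms and root mean squares. For example, $\|h\|^2=\mathbb E|h(z)|^2$. Fix $\lambda,\lambda_b>0$.

**Definition 1** (Population loss). *For square-integrable features $h(z)\in\mathbb R^d$, heads $W(U)\in\mathbb R^{K\times d}$ and biases $b(U)\in\mathbb R^K$, minimize*
$$F=\mathbb E\,\mathrm{CE}\big(W(U)h(z)+b(U),\,y_U(z)\big)+\tfrac\lambda2\big(\|W\|^2+\|h\|^2\big)+\lambda_b\|b\|^2. \tag{1}$$

**Definition 2** (Empirical loss). *Given labels $y_{ti}$ for $(t,i)\in E$, and with norms averaged over $[T]$ or $[N]$, minimize*
$$\hat F=\operatorname*{Ave}_{(t,i)\in E}\mathrm{CE}(W_th_i+b_t,\,y_{ti})+\tfrac\lambda2\big(\|W\|^2+\|h\|^2\big)+\lambda_b\|b\|^2. \tag{2}$$

Unequal penalties on $W$ and $h$ reduce to this form by rescaling. Thus (2) contains both objectives of Y. Wang et al. (2026) for tasks of equal size and weight.

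## 3 MAIN RESULTS

Put $\lambda_0=\mathbb E\max_k(u_k\cdot z)/\sqrt{K-1}$, and assume throughout that $0<\lambda<\lambda_0$. The strictly convex function
$$\beta\mapsto\mathbb E\,\mathrm{CE}(\beta Uz,y_U(z))+\lambda\sqrt{K-1}\,\beta \tag{3}$$
then has a unique minimizer $\beta>0$ on $[0,\infty)$. Set $\alpha^2=\beta\sqrt{K-1}$. A *collapsed point* is a triple
$$h(z)=\alpha Oz,\qquad W(U)=\frac{\alpha}{\sqrt{K-1}}\,UO^\top,\qquad b=0, \tag{4}$$
where $O\in\mathbb R^{d\times r}$ and $O^\top O=I_r$.

### 3.1 COLLAPSE ONTO THE LATENT SPACE

**Theorem 3.1.** *There is an absolute constant $r_0$ with the following property. Assume either that $K=2$ and $r\ge4$, or that $r\ge r_0$. Then for every $\lambda\in(0,\lambda_0)$ and every $d\ge r$, the global minimizers of (1) are exactly the collapsed points, up to null sets. Writing $w_k^U$ for the rows of $W(U)$, they satisfy:*

1. **(NC1) Latent collapse.** *$h(z)\cdot h(z')=\alpha^2\,z\cdot z'$.*
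2. **(NC2) Task-specific ETF.** *Every head is a simplex ETF.*
3. **(NC3) Recovery of task geometry.** *$\cos(w_k^U,w_l^{U'})=\cos(u_k,u'_l)$. For two binary tasks whose $\pm1$ labels have correlation $\rho$, we have $\cos(w_1^U,w_1^{U'})=\sin(\pi\rho/2)$.*
4. **(NC4) Average of classifiers.** *$h(z)$ is a positive multiple of $\mathbb E_U\,w^U_{y_U(z)}$.*
5. **(NC5) Nearest class center.** *Every head has zero error and selects the nearest class mean of its task.*

The proof is in Appendix B.1. Two consequences deserve mention.

**Unused Dimensions Vanish**. The optimum occupies exactly $r$ of the $d$ available dimensions. Reducing the weight decay changes only its scale.

**Transfer**. Every affine function of the latent is exactly an affine function of the features. This includes regression targets and shifted halfspaces, neither of which appears in training.

### 3.2 FAILURE BELOW DIMENSION FOUR

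We measure the linear share of the features and the share of their leading direction by
$$\mathrm{Lin}(h)=1-\min_{V\in\mathbb R^{d\times r}}\frac{\mathbb E|h(z)-Vz|^2}{\|h\|^2},\qquad \mathrm{Top}(h)=\frac{\|\mathbb E\,hh^\top\|}{\|h\|^2}.$$
A collapsed point has $\mathrm{Lin}=1$ and $\mathrm{Top}=1/r$.

**Theorem 3.2.** *Let $K=2$ and $r\in\{2,3\}$. For every sufficiently small $\lambda$ there is a finite $d(\lambda)$ such that, for all $d\ge d(\lambda)$, Problem (1) has global minimizers and each of them satisfies*
$$\mathrm{Lin}(h)+\mathrm{Top}(h)^2\le\begin{cases}C/\log(1/\lambda),&r=2,\\ C\lambda^{1/4}\log(1/\lambda),&r=3,\end{cases}$$
*where $C$ is an absolute constant.*

The proof is in Appendix B.2. For binary tasks, collapse at every weight decay and every width $d\ge r$ therefore holds if and only if $r\ge4$.

### 3.3 FINITE, SPARSE AND CORRUPTED DATA

The residual of a collapsed point is $G(U,z)=e_{y_U(z)}-p(\beta Uz)$. It defines an operator $(\mathcal Gf)(U)=\mathbb E_z\,G(U,z)f(z)$. Let $\gamma_*$ be the norm of $\mathcal G$ on the orthogonal complement of the linear functions. Lemma B.1 shows that $\gamma_*<\lambda$ in the setting of Theorem 3.1, and that $\gamma_*\le\lambda/2$ when $r\ge r_0$.

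**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $r$ and $K$ be as in Theorem 3.1, let $\varepsilon>0$, and put*
$$\Lambda=r+\frac1\lambda+\frac1{\lambda_b}+\frac1\beta+\frac1{\lambda-\gamma_*}+\frac1\varepsilon .$$
*Assume that $\xi\le\Lambda^{-C}$ and $n\ge\Lambda^C\log T$. With probability at least $1-\Lambda^C(1/N+1/T)$, the following holds for every $d\ge r$ and every labeling that differs from $y_{U_t}(z_i)$ on at most a $\Lambda^{-C}$ fraction of $E$. At every global minimizer of (2):*

1. *The feature matrix and the matrix of stacked heads both have rank exactly $r$.*
2. *For some $O$ with $O^\top O=I_r$,*
$$\operatorname*{Ave}_i|h_i-\alpha Oz_i|^2+\operatorname*{Ave}_t\Big|W_t-\frac{\alpha\,U_tO^\top}{\sqrt{K-1}}\Big|^2+\|b\|^2\le\varepsilon\alpha^2 .$$

The proof is in Appendix B.3.

**Polynomially Many Samples**. The label-balanced analysis of Y. Wang et al. (2026) needs $N\ge K^T$. On the complete graph, Theorem 3.3 needs only $T\ge\mathrm{poly}(\Lambda)$ and $N\ge\mathrm{poly}(\Lambda)\log T$.

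**A Bounded Number of Labels per Sample**. With $m=1$ the objective separates into single-task problems, so it cannot identify shared structure. A large constant $m$ is enough. Take an $m$-regular bipartite Ramanujan graph (Marcus et al., 2015), and replicate its sample vertices until $n\ge\Lambda^C\log T$. Then $\xi\le2/\sqrt m$, so the required $m$ does not depend on $N$, $T$ or $d$.

### 3.4 NON-UNIFORM LATENTS

**Theorem 3.4.** *Let $r\ge r_0$ and $d\ge r$. In (1), fix $b=0$ and draw $z$ from any law $Q$ on $\mathbb S$ with $\mathbb E_Q\,zz^\top=I/r$. Every pair $(W,h)$ whose objective is at most that of (4), and in particular every global minimizer, satisfies*
$$\mathrm{Lin}(h)\ge1-\theta,\qquad \mathbb E\,\mathrm{KL}\big(p(\beta Uz)\,\|\,p(Wh)\big)\le\theta\log K$$
*in each of the following cases, where $C$ is an absolute constant:*

1. *$dQ/d\sigma\le D$ and $\theta=CDr^{-1/4}$.*
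2. *$K=2$ and $\theta=C\lambda^{-2}\big(\mathbb E_{Q\otimes Q}(z\cdot z')^6\big)^{1/2}$.*

The proof is in Appendix B.4. The first bound is uniform in $\lambda$. The second allows discrete latents. For example, if $Q$ is uniform on $\{\pm r^{-1/2}\}^r$ and $\lambda$ is a fixed fraction of $\lambda_0\asymp r^{-1/2}$, then $\theta=O(r^{-1/2})$.

## 4 INSIGHTS FROM LATENT COLLAPSE

### 4.1 WHY THE THRESHOLD IS FOUR

At small weight decay, almost all of the loss comes from samples near a decision boundary. The optimizer therefore wants steep logits at the boundary for little norm.

For a binary task with unit normal $v$, put $s=v\cdot z$. The linear logit $s$ and the cubic harmonic logit
$$P_3(s)=\frac{(r+2)s^3-3s}{r-1}$$
have the same regularization cost. Their slopes at $s=0$ have magnitudes $1$ and $3/(r-1)$, so the cubic is steeper exactly when $r<4$. Lemma A.1 makes this comparison for all degrees and all distances from the boundary.

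### 4.2 THE ROLES OF THE LOSS AND OF NOISE

For one balanced task, cross-entropy and squared loss lead to the same geometry. Here they differ. Binary labels have the Gram kernel $\frac2\pi\arcsin(z\cdot z')$, which has infinite rank. Squared loss soft-thresholds the singular values of the labels, so at unrestricted width its optimal rank diverges as $\lambda\to0$ for every $r\ge2$. Cross-entropy keeps rank $r$ whenever $r\ge4$.

Theorem 3.1 also shows that weight decay can replace the noise that Vafidis et al. (2025) require. They report that noiseless training fails to produce the latent geometry when the latent is two-dimensional. Their model differs from ours, but this observation is consistent with Theorem 3.2.

## 5 CONCLUSION

When many tasks share a latent variable of sufficient dimension, multi-task neural collapse is a collapse onto that variable. For binary tasks the critical dimension is exactly four.

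The results concern global minimizers of the UFM with rotation-invariant tasks, and do not address training dynamics. We have not determined the exact threshold for $K\ge3$. For non-uniform latents we prove near-linearity but not isometry.

# Appendix

Appendix A collects the lemmas, Appendix B proves the theorems, and Appendix C discusses related work. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Operators act on vector-valued features one coordinate at a time.

## A BASIC DEFINITION AND LEMMAS

**Definition 3** (Spherical harmonics). *Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$ on $\mathbb S$, and let $D_j=\dim\mathcal H_j$. Let $P_j=P_j^{(r)}$ be the associated Gegenbauer polynomial, normalized by $P_j(1)=1$.*

The polynomial $P_j$ has the parity of $j$ and satisfies $|P_j|\le1$ on $[-1,1]$. We use the following classical facts (Schoenberg, 1942; Szegő, 1975; Dai & Xu, 2013).

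- **(H1)** $L^2(\sigma)=\bigoplus_j\mathcal H_j$. An orthonormal basis of $\mathcal H_j$ satisfies $\sum_YY(z)Y(z')=D_jP_j(z\cdot z')$. A kernel $g(v\cdot z)$ acts on $\mathcal H_j$ as the scalar $\hat g_j=\mathbb E\,g(s)P_j(s)$, where $s=v\cdot z$.
- **(H2)** A continuous positive semidefinite kernel that depends only on $z\cdot z'$ equals $\sum_jc_jP_j(z\cdot z')$, with $c_j\ge0$ and $\sum_jc_j<\infty$.
- **(H3)** $P_j'=\frac{j(j+r-2)}{r-1}P_{j-1}^{(r+2)}$. For $r\ge3$, $P_j^{(r)}(t)=\mathbb E\,(t+\mathrm i\omega\sqrt{1-t^2})^j$, where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{r-1}$.
- **(H4)** $sP_0=P_1$, and $(2j+r-2)\,sP_j=(j+r-2)P_{j+1}+jP_{j-1}$ for $j\ge1$.
- **(H5)** For $r=3$ and $j\ge1$, $|P_j(s)|\le j^{-1/2}(1-s^2)^{-1/4}$ and $(1-s^2)P_j'=j(P_{j-1}-sP_j)$.

**Lemma A.1.** *If $r\ge4$ and $j$ is odd, then $|P_j(s)|\le|s|$ on $[-1,1]$. For $j\ge3$, equality holds at only finitely many points.*

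*Proof.* For $r=4$ and $j=2l-1$,
$$|P_j^{(4)}(\cos\vartheta)|=\frac{|\sin2l\vartheta|}{2l\sin\vartheta}\le\frac{l\,|\sin2\vartheta|}{2l\sin\vartheta}=|\cos\vartheta|.$$
For $r>4$, the kernel $P_j^{(r)}(z\cdot z')$ remains positive semidefinite on the unit sphere of $\mathbb R^4$. By (H2), parity and $P_j(1)=1$, it is a convex combination of the $P_k^{(4)}$ with $k$ odd. Finally, $P_j^2-s^2$ is a nonzero polynomial when $j\ge3$. ∎

We next set up the optimality certificate. Let $\mathrm{Ent}$ denote entropy. Expanding the definitions shows that, for every probability vector $q$,
$$\mathrm{CE}(Z,y)=\mathrm{Ent}(q)+\mathrm{KL}(q\|p(Z))-\langle e_y-q,Z\rangle. \tag{5}$$

Let $Z^0$ be bounded candidate logits that depend only on $Uz$ and sum to zero. Put $q=p(Z^0)$, $G=e_y-q$ and $(\mathcal Gf)(U)=\mathbb E_zG(U,z)f(z)$. The kernel of $\mathcal G^*\mathcal G$ is rotation-invariant and positive semidefinite. It is continuous because rotations act continuously on square-integrable functions of $U$. By (H2) we can write it as
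$$\mathbb E_U\langle G(U,z),G(U,z')\rangle=\sum_j\gamma_j^2D_jP_j(z\cdot z'),\qquad \gamma_j\ge0,\qquad\sum_j\gamma_j^2D_j\le2. \tag{6}$$
Thus $\mathcal G^*\mathcal G=\gamma_j^2$ on $\mathcal H_j$, and $\gamma_j\to0$. Applying (5) and completing the square gives
$$F-\mathbb E\,\mathrm{Ent}(q)=\mathbb E\,\mathrm{KL}\big(q\|p(Wh+b)\big)+\frac\lambda2\Big\|W-\frac{\mathcal Gh}\lambda\Big\|^2+\frac{\lambda^2\|h\|^2-\|\mathcal Gh\|^2}{2\lambda}+\lambda_b\|b\|^2-\langle b,\mathcal G1\rangle. \tag{7}$$

**Lemma A.2.** *Suppose that $\gamma_0=0$ and $\gamma_j\le\lambda$ for all $j$. Suppose also that some $(W^0,h^0)$ of width $d$ satisfies*
$$W^0h^0=Z^0,\qquad \tfrac\lambda2(\|W^0\|^2+\|h^0\|^2)=\mathbb E\langle G,Z^0\rangle .$$
*Then $(W^0,h^0,0)$ minimizes (1), and every minimizer satisfies*
$$b=0,\qquad\lambda W=\mathcal Gh,\qquad\mathcal G^*\mathcal Gh=\lambda^2h,\qquad Wh=Z^0 .$$

*Proof.* We have $\mathcal G1=0$, and the other four terms on the right of (7) are nonnegative. By (5), the candidate has $F=\mathbb E\,\mathrm{Ent}(q)$. It is therefore optimal, and all four terms vanish at every minimizer. This gives the first three identities and $p(Wh)=p(Z^0)$. The coordinates of $G$ sum to zero, so those of $Wh$ do too. Hence $Wh=Z^0$. ∎

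For a field $\Phi=(\Phi_{ti})_{(t,i)\in E}$ of vectors in $\mathbb R^K$, define $(A[\Phi]f)_t=\operatorname{Ave}_{i\sim t}\Phi_{ti}f_i$. Let $A$ be the scalar operator $(Af)_t=\operatorname{Ave}_{i\sim t}f_i$. Both $A$ and $A^*$ preserve constants and have norm $\xi$ on mean-zero functions.

**Lemma A.3.** *If $|\Phi_{ti}|\le3$ and $\operatorname{Ave}_E|\Phi|\le\delta$, then $\|A[\Phi]\|\le7\delta^{1/3}+6\xi$.*

*Proof.* Take $\|w\|=\|f\|=1$. Split $w=w'+w''$ and $f=f'+f''$, where the first parts keep the entries of magnitude at most $\delta^{-1/3}$. Then $|\langle w',A[\Phi]f'\rangle|\le\delta^{1/3}$. Since $\operatorname{Ave}|w''|\le\delta^{1/3}$,
$$|\langle w'',A[\Phi]f\rangle|\le3\langle|w''|,A|f|\rangle\le3(\delta^{1/3}+\xi).$$
The same bound holds for $\langle w',A[\Phi]f''\rangle$. ∎

**Lemma A.4.** *Let $|\Phi(U,z)|^2\le M$ with $M\ge1$, and let $\varrho$ be the norm of $f\mapsto\mathbb E_z\Phi(\cdot,z)f(z)$. Put $\Phi_{ti}=\Phi(U_t,z_i)$. For $\delta\in(0,1]$,*
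$$\|A[\Phi]\|^2\le\varrho^2+M\xi^2+2\delta$$
*with probability at least $1-M^2/(\delta^2T)-KTe^{-n\delta^2/(3M^2)}$.*

*Proof.* The operators $S_t$ on $L^2(\sigma)$ with kernels $\langle\Phi(U_t,z),\Phi(U_t,z')\rangle$ are i.i.d. Their Hilbert–Schmidt norms are at most $M$, and $\|\mathbb ES_t\|=\varrho^2$. By Chebyshev's inequality, $\|\operatorname{Ave}_tS_t\|\le\varrho^2+\delta$ except with probability $M^2/(\delta^2T)$. Condition on tasks for which this holds.

Put $w^z_t=\langle w_t,\Phi(U_t,z)\rangle$. Then $A[\Phi]A[\Phi]^*=\sum_iX_i$, where the $X_i$ are independent and
$$0\le\langle w,X_iw\rangle=\frac1N\Big(\operatorname*{Ave}_{t\sim i}w_t^{z_i}\Big)^2\le\frac{MT}{Nm}\|w\|^2=\frac Mn\|w\|^2 .$$
Moreover,
$$\sum_i\mathbb E\langle w,X_iw\rangle=\mathbb E_z\|A^*w^z\|^2\le\mathbb E_z\Big(\operatorname*{Ave}_tw^z_t\Big)^2+M\xi^2\|w\|^2\le(\varrho^2+\delta+M\xi^2)\|w\|^2 .$$

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) applies to independent centered symmetric matrices $Y_i\preceq aI$ of size $D$ with $\|\sum_i\mathbb EY_i^2\|\le\varsigma$. It states that
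$$\Pr\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge\delta\Big)\le D\exp\Big(-\frac{\delta^2}{2\varsigma+2a\delta/3}\Big).$$
Apply it with $Y_i=X_i-\mathbb EX_i$, $D=KT$, $a=M/n$ and $\varsigma=M^2/n$. ∎

## B THEORETICAL PROOFS

### B.1 PROOF OF THEOREM 3.1

We show that the linear functions form the leading singular space of the residual, and then apply Lemma A.2.

Take $Z^0=\beta Uz$ and split the residual over pairs of classes:
$$G=\sum_{k<l}g_{kl}\,(e_k-e_l),\qquad g_{kl}=q_l\mathbf 1\{y=k\}-q_k\mathbf 1\{y=l\}.$$
Write $g=g_{12}$, $v=(u_1-u_2)/\sqrt2$ and $s=v\cdot z$. Let $R$ be the reflection in $v^\perp$. It exchanges $u_1$ and $u_2$ and fixes the other rows, so $g(Rz)=-g(z)$. Also $gs\ge0$.

It follows that $\mathbb E_zg=0$ and $\mathbb E_z\,gz=\kappa v$, where $\kappa=\mathbb E\,gs>0$. All pairs of classes are equivalent under orthogonal maps, and $\sum_{k<l}(e_k-e_l)(e_k-e_l)^\top=K\Pi$. Hence $\mathbb E_zG=0$ and $\mathbb E_zGz^\top=\kappa KU/\sqrt2$.

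The first-order condition for (3) is $\mathbb E\langle G,Uz\rangle=\lambda\sqrt{K-1}$. Therefore
$$\mathbb E_zGz^\top=\frac{\lambda U}{\sqrt{K-1}},\qquad\kappa=\frac{\sqrt2\,\lambda}{K\sqrt{K-1}},\qquad\gamma_0=0,\qquad\gamma_1=|\mathbb E_zGz^\top|=\lambda. \tag{8}$$

**Lemma B.1.** *Let $\gamma_*=\sup_{j\ne1}\gamma_j$. (a) If $K=2$ and $r\ge4$, then $\gamma_*<\lambda$. (b) For $r$ above an absolute constant, $\gamma_*^2\le Cr^{-1/4}\lambda^2$, uniformly in $K$ and $\lambda$.*

*Proof of (a).* Here $G=g(s)(e_1-e_2)$, where $g$ is odd and nonzero almost everywhere. By (H1), $\gamma_j=\sqrt2|\hat g_j|$, which vanishes for even $j$. For odd $j\ge3$, Lemma A.1 and $gs\ge0$ give
$$\gamma_j\le\sqrt2\,\mathbb E|g||P_j|<\sqrt2\,\mathbb E|g||s|=\sqrt2\,\kappa=\lambda .$$
Since $\gamma_j\to0$, the supremum is also below $\lambda$.

*Proof of (b).* **Step 1: reduction to one pair of classes.** Fix $U$. Choose a feature map $\phi$ with $\phi(z)\cdot\phi(z')=P_j(z\cdot z')$, and put $x_{kl}=\mathbb E_z\,g_{kl}\phi$. The incidence matrix of the complete graph has norm $\sqrt K$, so
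$$\gamma_j^2=\Big|\sum_{k<l}(e_k-e_l)x_{kl}^\top\Big|^2\le K\binom K2|x_{12}|^2=\frac{\lambda^2}{\kappa^2}|x_{12}|^2 .$$
Since $g$ is odd under $R$,
$$|x_{12}|^2=\tfrac12\mathbb E\,g(z)g(z')\big[P_j(z\cdot z')-P_j(z\cdot Rz')\big].$$
The two arguments of $P_j$ differ by $2ss'$, where $s'=v\cdot z'$. Let $\nu$ be the $R$-invariant probability measure $gs\,d\sigma/\kappa$. Then
$$\frac{\gamma_j^2}{\lambda^2}\le\mathbb E_{\nu\otimes\nu}\int_0^1P_j'\big((1-\tau)\,z\cdot z'+\tau\,z\cdot Rz'\big)\,d\tau. \tag{9}$$

**Step 2: a bound uniform in the degree.** Let $\omega$ be a coordinate of a uniform unit vector in $\mathbb R^{r+1}$, and put $a=(t^2+(1-t^2)\omega^2)^{1/2}$. Then $a\le|t|+|\omega|$ and $1-a^2=(1-t^2)(1-\omega^2)$. By (H3), $|P_j'(t)|\le j^2\,\mathbb Ea^{j-1}$. Also
$$\sum_{j\ge2}j^2a^{j-1}\le\frac{4a}{(1-a)^3}\le\frac{32a}{(1-a^2)^3}.$$

Suppose $X^2$ has a Beta law whose first parameter is fixed and whose second is $r/2+O(1)$. For each fixed $k$ and all large $r$, the Beta integral gives
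$$\mathbb E|X|^k=O(r^{-k/2}),\qquad\mathbb E(1-X^2)^{-k}=O(1). \tag{10}$$
Applying this to $\omega$, with the Cauchy–Schwarz inequality, yields
$$\sup_{j\ge2}|P_j'(t)|\le C\Psi(t),\qquad\Psi(t)=\frac{|t|+r^{-1/2}}{(1-t^2)^3}.$$
As $\Psi$ increases with $|t|$, the integrand in (9) is at most $C\Psi(z\cdot z')+C\Psi(z\cdot Rz')$. Thus
$$\gamma_*^2/\lambda^2\le C\,\mathbb E_{\nu\otimes\nu}\Psi(z\cdot z').$$

**Step 3: change of measure.** Put $g_0=(1+e^{\sqrt2\beta|s|})^{-1}$, and let $\nu_0$ be the probability measure proportional to $g_0|s|\,d\sigma$. We have $|g|=(q_1+q_2)\,g_0\,\mathbf 1\{y\le2\}$. When $y\le2$, the factor $q_1+q_2$ lies in $[1/K,1]$.

Consider the event that $\frac12(u_1+u_2)\cdot z>u_k\cdot z$ for all $k\ge3$. It depends only on the direction of $z-sv$, so it is independent of $s$. It implies $y\le2$. It occurs whenever classes 1 and 2 have the two largest scores, which has probability $1/\binom K2$. Hence $\kappa\ge K^{-3}\,\mathbb E\,g_0|s|$, and $d\nu/d\nu_0\le K^3$. By Jensen's inequality,
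$$\mathbb E_{\nu\otimes\nu}\Psi\le\big(K^6\,\mathbb E_{\nu_0\otimes\nu_0}\Psi^{24}\big)^{1/24}.$$

**Step 4: moments under $\nu_0$.** Under $\nu_0\otimes\nu_0$,
$$z\cdot z'=ss'+\omega'\sqrt{(1-s^2)(1-s'^2)},$$
where $\omega'$ is a coordinate of an independent uniform unit vector in $\mathbb R^{r-1}$. By Cauchy–Schwarz, $(z\cdot z')^2\le s^2+(1-s^2)\omega'^2$. Therefore
$$\Psi(z\cdot z')\le\frac{|s|+|\omega'|+r^{-1/2}}{(1-s^2)^3(1-\omega'^2)^3}.$$
The right side increases with $|s|$, whereas $g_0$ decreases with $|s|$. Its moments can thus only grow if we remove the factor $g_0$ from the law of $s$. After that removal, $s^2$ has the law $\mathrm{Beta}(1,\frac{r-1}2)$. By (10), $(\mathbb E_{\nu_0\otimes\nu_0}\Psi^{24})^{1/24}\le Cr^{-1/2}$. We conclude that
$$\gamma_*^2/\lambda^2\le CK^{1/4}r^{-1/2}\le Cr^{-1/4}.\qquad∎$$

*Proof of Theorem 3.1.* Choose $r_0\ge4$ so that Lemma B.1(b) gives $\gamma_*\le\lambda/2$ for all $r\ge r_0$. A collapsed point has logits $Z^0$ and penalty $\lambda\alpha^2=\mathbb E\langle G,Z^0\rangle$. By Lemma A.2 it is optimal.

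Conversely, every minimizer has $b=0$ and $\mathcal G^*\mathcal Gh=\lambda^2h$. Since $\gamma_*<\lambda$, this forces $h(z)=Vz$ for some matrix $V$. By (8), $W=\mathcal Gh/\lambda=UV^\top/\sqrt{K-1}$. The identity $Wh=\beta Uz$ then gives $V^\top V=\alpha^2I$, which proves (4).

NC1, NC2 and the first part of NC3 follow from (4). Two halfspaces whose normals form an angle $\vartheta$ disagree with probability $\vartheta/\pi$. So $\rho=1-2\vartheta/\pi$, which gives the second part of NC3.

By symmetry, $\mathbb E_U\,u_{y_U(z)}$ is a multiple of $z$. Likewise, $\mathbb E[z\mid y_U(z)=k]$ is a multiple of $u_k$, with a factor independent of $k$. Both factors are positive because $u_y\cdot z>0$ almost surely. These two facts give NC4 and NC5. ∎

### B.2 PROOF OF THEOREM 3.2

The main point is that, for $r\le3$, multiplying an odd logit profile by $1-s^2$ cannot increase its regularization cost, and saves a fixed fraction of the cost of its linear part.

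Put $\mu=\lambda/\sqrt2$, $L=\log(1/\mu)$ and $\ell(x)=\log(1+e^{-x})$.

**Step 1: the minimizers.** For $f=\sum_{j\text{ odd}}a_jP_j$, define
$$\mathcal L(f)=\mathbb E\,\ell(\operatorname{sgn}(s)f(s)),\qquad S=\sum_j|a_j|,\qquad J=\mathcal L(f)+\mu S .$$
A minimizing sequence for $J$ is bounded in $\ell^1$. Along a subsequence the coefficients converge, and the uniformly bounded functions $f$ converge weakly in $L^2$. Convexity and continuity of $\mathcal L$, together with Fatou's lemma, show that the limit is a minimizer. Fix this minimizer $f$.

Let $g(s)=\operatorname{sgn}(s)/(1+e^{\operatorname{sgn}(s)f(s)})$, an odd function. Optimality gives $|\hat g_j|\le\mu$ for all $j$, and $\hat g_j=\mu\operatorname{sgn}a_j$ whenever $a_j\ne0$. Since $\hat g_j\to0$, the number $d(\lambda)=\sum_{a_j\ne0}D_j$ is finite.

Take $Z^0=\frac12f(v\cdot z)(e_1-e_2)$. Then $G=g\,(e_1-e_2)$, so $\gamma_0=0$, $\gamma_j=\sqrt2|\hat g_j|\le\lambda$ and $\mathbb E\langle G,Z^0\rangle=\mu S$.

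For each basis function $Y$ of each $\mathcal H_j$ with $a_j\neq0$, use the feature $\chi_jY(z)$ and the head column $\operatorname{sgn}(a_j)\chi_jY(v)(e_1-e_2)/\sqrt2$, where $\chi_j^2=|a_j|/(\sqrt2D_j)$. This factors $Z^0$ with penalty $\mu S$. Lemma A.2 therefore applies for every $d\ge d(\lambda)$.

Every minimizer has $\mathcal G^*W=\lambda h$ and $Wh=Z^0$. Hence
$$h(z)\cdot h(z')=\frac1\lambda\,\mathbb E_v\,g(v\cdot z)f(v\cdot z')=\frac1{\sqrt2}\sum_j|a_j|P_j(z\cdot z').$$
Since $a_j/D_j=\mathbb E\,fP_j$, we obtain
$$\mathrm{Lin}(h)=\frac{|a_1|}S,\qquad\mathrm{Top}(h)=\max_j\frac{|a_j|}{D_jS}\le\frac{\mathbb E|f|}S. \tag{11}$$

**Step 2: the linear coefficient is small.** By (H4), $s^2P_j$ is a convex combination of $P_{j-2}$, $P_j$ and $P_{j+2}$, with the first absent when $j=1$. Let $c_j$ be the weight of $P_j$.

For $r=2$, we have $c_1=3/4$ and $c_j=1/2$ for $j\ge3$. For $r=3$,
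$$c_j=\frac{(j+1)^2}{4(j+1)^2-1}+\frac{j^2}{4j^2-1}>\frac12,\qquad c_1=\frac35 .$$
The coefficients of $(1-s^2)P_j$ have $\ell^1$ norm $2(1-c_j)$. In both dimensions this is at most $1$, and at most $4/5$ when $j=1$. So the competitor
$$\tilde f=(1-s^2)f+Ls$$
has coefficient norm at most $S-|a_1|/5+L$.

For $s>0$ we have $\tilde f\ge(1-s^2)f+s^2L$. Since $\ell$ is positive, convex and decreasing, $\ell(\tilde f)\le\ell(f)+\ell(L)\le\ell(f)+\mu$. Both profiles are odd, so $\mathcal L(\tilde f)\le\mathcal L(f)+\mu$. Optimality of $f$ now gives
$$|a_1|\le5(L+1). \tag{12}$$

**Step 3: the total norm is large.** The density of $s$ is bounded near zero, so comparison with the profile $\mu^{-1/2}s$ gives $\mathcal L(f)\le C\sqrt\mu$.

Let $r=3$ and $|s|\le1/2$. By (H5), $|P_j|\le Cj^{-1/2}$ and $|P_j'|\le Cj^{1/2}$. For odd $j$ we have $P_j(0)=0$, so these bounds give $P_j(s)^2\le C|s|$. Thus $|f|\le1$ on $|s|\le\min(\frac12,c/S^2)$. As $s$ is uniform on $[-1,1]$, it follows that $\ell(1)\min(\frac12,c/S^2)\le C\sqrt\mu$. For small $\mu$,
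$$S\ge c\mu^{-1/4}\qquad(r=3). \tag{13}$$

Let $r=2$. Write $s=\sin\vartheta$ with $\vartheta$ uniform on $[-\pi/2,\pi/2]$, so that $P_j=\pm\sin j\vartheta$ for odd $j$. Let $\mathbb E'$ denote expectation under the density $4/(L\vartheta)$ on $[\mu^{1/4},1]$.

The integral of $\sin(x)/x$ over any positive interval has magnitude at most 2, so $\mathbb E'f\le8S/L$. The density is at most $C\mu^{-1/4}$. By Jensen's inequality,
$$\ell(8S/L)\le\mathbb E'\ell(f)\le C\mu^{-1/4}\mathcal L(f)\le C\mu^{1/4}.$$
Hence $8S/L\ge L/4-C$, and for small $\mu$,
$$S\ge cL^2\qquad(r=2). \tag{14}$$

**Step 4: conclusion.** The negative part of $fs$ is at most $\ell(\operatorname{sgn}(s)f)$. By (12),
$$\mathbb E|fs|\le a_1/r+2\mathcal L(f)\le CL .$$
We also have $|f|\le S$ and $\Pr(|s|\le\tau)\le\tau$, so $\mathbb E|f|\le S\tau+CL/\tau$. Taking $\tau=\sqrt{L/S}$ gives $\mathbb E|f|\le C\sqrt{SL}$. By (11) and (12), $\mathrm{Lin}(h)+\mathrm{Top}(h)^2\le CL/S$. Now apply (13) and (14). ∎

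### B.3 PROOF OF THEOREM 3.3

We show that the residual of any minimizer is close to that of a collapsed point in operator norm. The spectral gap then determines the rank exactly.

Let $\delta=\Lambda^{-C_1}$, where $C_1$ is a large absolute constant, and take $C$ much larger than $C_1$. We write $o$ for any quantity of magnitude at most $\Lambda^{C_0}\delta^{c_0}$, where $C_0,c_0>0$ are absolute constants that do not depend on $C_1$. Only finitely many such estimates occur, so $C_1$ can be fixed last.

We keep the notation of Appendix B.1. Note that $K\le r+1$, and that $\beta\le(\log K)/\lambda$ by comparing (3) with its value at zero.

**Step 1: a good event.** Put $G^\perp=G-\lambda r\,Uz/\sqrt{K-1}$. By (8), its population operator has norm $\gamma_*$. The following statements hold together with the claimed probability.

- **(a)** $\|A[G]\|\le\lambda+o$ and $\|A[G^\perp]\|\le\gamma_*+o$.
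- **(b)** $\|A[G]1\|\le o$.
- **(c)** The entries of $zz^\top$, $U^\top U$ and $U^\top Gz^\top$, and the coefficients of the quadratic form $\Delta\mapsto|g|(v^\top\Delta z)^2$, have edge averages within $\delta$ of their expectations.

Statement (a) follows from Lemma A.4. Statement (b) follows from $\mathbb E_zG=0$, Hoeffding's inequality and a union bound over the $KT$ coordinates. For (c), two uniformly chosen edges share a vertex with probability at most $1/N+1/T$. Each of the $O(r^4)$ averages therefore has variance $O(1/N+1/T)$, and Chebyshev's inequality applies.

This event does not involve $d$ or the corrupted labels. The rest of the proof is deterministic.

Let $\mathcal V$ be the $r$-dimensional space of functions $f_i=a\cdot z_i$. For such an $f$, put $w_t=U_ta/\sqrt{K-1}$. By (c) and (8), both $\|f\|^2$ and $\|w\|^2$ equal $(1/r+o)|a|^2$, and $\langle w,A[G]f\rangle=(\lambda/r+o)|a|^2$. Expanding the square and using (a) gives
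$$\|A[G]f-\lambda w\|\le o\,|a|. \tag{15}$$

If instead $f\perp\mathcal V$, then $i\mapsto z_if_i$ has mean zero. Since $\|U_t\|=1$, we get $\|A[Uz]f\|\le\xi\|f\|$. Together with (a), this gives
$$\|A[G]f\|\le(\gamma_*+o)\|f\|\qquad(f\perp\mathcal V). \tag{16}$$

**Step 2: the predictions are close.** Let $G'_{ti}=e_{y_{ti}}-q_{ti}$ be the residual with the possibly corrupted labels. By Lemma A.3, $\|A[G']-A[G]\|\le o$. Write $Z_{ti}=W_th_i+b_t$. By (5),
$$\hat F-\operatorname*{Ave}_E\mathrm{Ent}(q)=\operatorname*{Ave}_E\mathrm{KL}(q\|p(Z))+\Big[\tfrac\lambda2(\|W\|^2+\|h\|^2)-\langle W,A[G']h\rangle\Big]+\lambda_b\|b\|^2-\langle b,A[G']1\rangle .$$
At a collapsed point, the right side is $o$ by (15).

A minimizer has $\hat F\le\log K$, so its norms $\|W\|$, $\|h\|$ and $\|b\|$ are at most $\Lambda^{C_0}$. By (a), its bracketed term is at least $-o$. By (b), its last term is $o$. Consequently
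$$\operatorname*{Ave}_E\mathrm{KL}(q\|p(Z))\le o,\qquad\|b\|\le o. \tag{17}$$

**Step 3: the rank is at most $r$.** Let $B=A[(e_{y_{ti}}-p(Z_{ti}))]$. Pinsker's inequality and (17) give $\operatorname{Ave}_E|p(Z)-q|\le o$. By Lemma A.3, $\|B-A[G]\|\le o$. So (15) and (16) also hold for $B$, and $\|B\|=\lambda+o$.

The first-order conditions for (2) are
$$\lambda W=Bh,\qquad\lambda h=B^*W .$$
Thus $W$ and $h$ have equal rank, and every $f$ in the span of the coordinates of $h$ satisfies $B^*Bf=\lambda^2f$. By (16), no nonzero such $f$ is orthogonal to $\mathcal V$. The span therefore has dimension at most $r$.

**Step 4: the features are nearly linear.** The operator $\Gamma=\|B\|^2I-B^*B$ is positive semidefinite. Split a coordinate of $h$ as $f=f_{\mathcal V}+f_\perp$.

Step 3 gives $\|\Gamma^{1/2}f\|\le o\|f\|$, and (15) gives $\|\Gamma^{1/2}f_{\mathcal V}\|\le o\|f\|$. By (16) and the triangle inequality,
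$$(\lambda^2-\gamma_*^2-o)\|f_\perp\|^2\le\|\Gamma^{1/2}f_\perp\|^2\le o\|f\|^2 .$$
Let $Vz$ be the coordinatewise projection of $h$ onto $\mathcal V$. Summing over coordinates, and then using $\lambda W=Bh$ with (15), we get
$$\|h-Vz\|\le o,\qquad\Big\|W-\frac{UV^\top}{\sqrt{K-1}}\Big\|\le o,\qquad|V|\le\Lambda^{C_0}. \tag{18}$$

**Step 5: the linear map is nearly a scaled isometry.** Put $\Delta=V^\top V/\sqrt{K-1}-\beta I$. By (17), (18) and Cauchy–Schwarz, $\operatorname{Ave}_E|Z-Z^0-U\Delta z|\le o$.

The function $\varphi(x)=\mathrm{KL}(q\|p(Z^0+x))$ is convex and $\sqrt2$-Lipschitz. Its value and gradient vanish at $0$. By (17), $\operatorname{Ave}_E\varphi(U\Delta z)\le o$.

For $|x|\le1$ and $\tau\in[0,1]$, the second derivative of $\tau\mapsto\varphi(\tau x)$ is the variance of the coordinates of $x$ under $p(Z^0+\tau x)$. This distribution is at least $e^{-2}q$ entrywise. Hence $\varphi(x)\ge c\min(q_1,q_2)(x_1-x_2)^2$ for $|x|\le1$. Using convexity and $|g|\le\min(q_1,q_2)$, we get for every $x$
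$$\varphi(x)\ge(1+|x|)\,\varphi\Big(\frac x{1+|x|}\Big)\ge\frac{c\,|g|\,(x_1-x_2)^2}{1+|x|}.$$
Together with (c), this shows that $\mathcal Q(\Delta):=\mathbb E|g|(v^\top\Delta z)^2\le o$.

The form $\mathcal Q$ on symmetric matrices is invariant under orthogonal conjugation. The multiples of $I$ and the traceless symmetric matrices are inequivalent irreducible representations. So $\mathcal Q$ has no cross term between them and has a single eigenvalue on each.

The eigenvalue on multiples of $I$ is $\mathbb E|g|s^2/r\ge\kappa^2/r$. The trace of $\mathcal Q$ is $\mathbb E|g|(1+s^2)/2$, so the other eigenvalue is at least $\mathbb E|g|/(2r^2)\ge\kappa/(2r^2)$. By (8), both are at least $\Lambda^{-C_0}$. Therefore $|\Delta|\le o$.

The polar decomposition of $V$ now gives $|V-\alpha O|\le o$ for some $O$ with $O^\top O=I$. With (17) and (18), this proves claim 2 once $C_1$ is large. It also shows that $V$ has rank $r$, so the span of the coordinates of $h$ projects onto all of $\mathcal V$. With Step 3, this proves claim 1. ∎

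### B.4 PROOF OF THEOREM 3.4

Take $Z^0=\beta Uz$ and define $\mathcal G$ using $Q$. Identity (7) still holds. For fixed $z$, the law of $Uz$ does not depend on $z$, so a collapsed point still has $F=\mathbb E\,\mathrm{Ent}(q)<\log K$. In particular, the pairs under consideration have $h\ne0$.

The kernel (6) is an expectation over tasks only, so it is unchanged. Its degree-one term is $\lambda^2r\,z\cdot z'$. By isotropy, this term is $\lambda^2$ times the projection onto the linear functions in $L^2(Q)$. Let $\mathcal R$ be the operator on $L^2(Q)$ defined by the remaining terms. We claim that $\|\mathcal R\|\le\theta\lambda^2$.

In case 1, put $\psi=dQ/d\sigma$. Then
$$\langle f,\mathcal Rf\rangle_Q\le\gamma_*^2\|f\psi\|_\sigma^2\le D\gamma_*^2\|f\|_Q^2,$$
and Lemma B.1(b) gives the claim.

In case 2, only degrees $j\ge3$ occur. For these, (H3) gives $|P_j(t)|\le\mathbb E(|t|+|\omega|)^3\le C(|t|^3+r^{-3/2})$. By (6), the kernel of $\mathcal R$ obeys the same bound up to a factor of 2. Isotropy and Jensen's inequality give $\mathbb E(z\cdot z')^6\ge r^{-3}$. So the Hilbert–Schmidt norm of $\mathcal R$ is at most $C(\mathbb E(z\cdot z')^6)^{1/2}$, which proves the claim.

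Let $h_\perp$ be the part of $h$ orthogonal to the linear functions. Identity (7) yields
$$\mathbb E\,\mathrm{KL}(q\|p(Wh))+\tfrac\lambda2\|h_\perp\|^2\le\tfrac\lambda2\,\theta\,\|h\|^2 .$$
Both conclusions follow, because $\frac\lambda2\|h\|^2\le F\le\log K$. ∎

## C DISCUSSION ABOUT THE RELATED WORK

### C.1 RELATED WORK ABOUT NEURAL COLLAPSE

Theorem 3.1 retains the task-specific ETFs and the sum-of-classifiers structure found by Y. Wang et al. (2026). It replaces their orthogonality and their two-task alignment law by a description of all angles among all heads. Ma et al. (2026) give spectral bounds for correlated multi-label data, rather than recovery of a hidden variable.

Du et al. (2026) and Storan et al. (2026) show that symmetries of the targets produce harmonic embeddings. Symmetry alone does not decide which degrees appear. Theorems 3.1 and 3.2 have the same rotational symmetry and opposite conclusions.

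Several of our tools are standard. The link between weight decay and the nuclear norm goes back at least to Srebro et al. (2004), and Zhu et al. (2021) use its optimality conditions for NC. Deducing rank from a strict dual gap appears in Bach (2008), and sampling along expanders appears in Bhojanapalli & Jain (2014). Lemma A.1 is elementary, and we make no claim that the inequality itself is new.

### C.2 RELATED WORK ABOUT LATENT RECOVERY

Identifiability theorems for cross-entropy (Reizinger et al., 2025; Zhou & Klindt, 2026) assume label probabilities that are a softmax of linear functions of the latent. Matching those probabilities then determines the logits. One-bit matrix completion (Davenport et al., 2014) similarly relies on a known noise law. In our setting the labels constrain only the order of the logits, and the regularizer must select the rest.

Nicollier et al. (2026) study linear recovery for self-supervised objectives through a gap between linear and nonlinear eigenfunctions. Our operator is built from the residual and changes with $\lambda$, so the gap has to be proved along the whole regularization path.

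Yang et al. (2026) analyze the dynamics of linear representations for two binary latents. Collins et al. (2024) and Cai et al. (2026) recover a shared linear subspace of observed inputs. The features here have no prescribed relation to the inputs, so their linearity in the latent is a conclusion of the theorems.
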